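\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{When Learning Curves Can Be Forecast:\\ Extrapolation vs.\ Hidden Progress}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning-curve extrapolation uses a small dataset to predict the test loss that training on a larger one would reach. We study this task for $T$ steps of gradient descent on smooth nonconvex multi-index models, which include neural networks of fixed width. The labels are arbitrary, and the features satisfy only two moment bounds, with effective dimension $d$. We show that the worst-case number of examples needed for a forecast of constant accuracy is
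\[
e^{\Theta(T)}\cdot d\,/\log^{(\Theta(T))}d,
\]
where $\log^{(j)}$ is the $j$-fold logarithm. For fixed $T$, every point of the learning curve, including its infinite-data limit, can therefore be forecast from $o(d)$ examples, although training needs $\Omega(d)$. The advantage lasts for $\Theta(\log^*d)$ steps and no longer. The forecaster rests on a black-box identity: the behavior of many independent runs of any procedure can be recovered, in expectation, from overlapping runs that together use the data of three. The lower bound holds for a single neuron with a stable step size, whose training decodes a recursively shared secret.
\end{abstract}

\section{Introduction}

Deciding whether to collect more data requires a forecast of what the data would achieve. The usual method trains on small samples and extends the resulting curve with a parametric fit \cite{cortes,kaplan,viering}. This often works. It can also fail completely, because a model may show no progress for a long time and then improve abruptly \cite{barak}.

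A small dataset contains more information than its learning curve does. Kong and Valiant \cite{kv} showed that the error of the best linear predictor can be estimated from too few examples to learn it. Their methods rely on the squared loss or on a Gaussian logistic model, and they left open the extension to general model classes, losses and distributions. For models trained by gradient descent, the question becomes:
\begin{center}
\emph{When can the outcome of training be forecast\\ from far less data than training needs?}
\end{center}

To see what is at stake, note that a gradient computed from a small batch is mostly noise but has the correct mean. If training were linear, this mean would pass intact through later steps. A nonlinear step mixes it with the noise, and we show that separating the two again costs a few exponentials in variance. Averaging over the sample finally reduces the variance by a power of the dimension $d$. The forecast thus survives until a tower of exponentials reaches $d$, which takes about $\log^*d$ steps. We also show that this tower is intrinsic to the problem.

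We make three contributions. (i) We prove an extrapolation theorem for arbitrary bounded statistics, which replaces independent datasets by overlapping ones. (ii) We use it to forecast the test loss of nonconvex gradient descent, at any finite or infinite training size, from $e^{CT}d/\log^{(CT)}d$ examples. To our knowledge, this is the first sublinear guarantee for learning curves of nonconvex models without a model for the data. (iii) We prove a lower bound of the same form for all $d$ and all $T$ above a constant. It applies to every estimator, even one that knows the feature distribution.

\paragraph{Related Work}\

\textbf{Estimating without learning.}
The closest work is \cite{kv}. It estimates the noise level of a linear model to accuracy $O(\epsilon)$ from roughly $d^{1-\sqrt\epsilon}$ examples, when the features are a linear image of independent coordinates. It also treats Gaussian logistic models. For discrete distributions, the number of species in a larger sample can be forecast \cite{gt,osw}. The instability of extrapolating ridge bias curves is analyzed in \cite{left}, and limits on black-box evaluation of algorithms are proved in \cite{luo}.

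\textbf{Risk along a trajectory.}
Mean-field theory describes first-order methods when the data model is specified \cite{ccm}. Data-driven estimators track the risk of gradient iterates in linear models at the sample size already available \cite{bt,pwt}. For linear self-training on fresh Gaussian batches, \cite{wys} follows the mean and the noise of the iterates by separate recursions. Our analysis makes the same separation, without linearity or Gaussianity.

\textbf{Techniques.}
Independent copies are used to debias nonlinear gradients in \cite{css}. Extrapolation in the noise level or the sample size appears in \cite{simex,fid}, and continuation through a complex neighborhood of an interval in \cite{barvinok}. Our lower bound draws on secret sharing with simple decoders \cite{bivw} and on the emulation of circuits by gradient descent \cite{as}.

\section{Preliminaries}

We first define the model and its learning curve, then the forecasting problem, and then our assumptions.

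\subsection{The model and its learning curve}

An example is $z=(x^1,\dots,x^k,y)$, with features $x^j\in\R^p$ and a label $y$ in any measurable space. For $w\in\R^p$ and a distribution $Q$ of examples, let
\[
u(w,z)=\big(\ip w{x^1},\dots,\ip w{x^k}\big),\qquad R_Q(w)=\E_{z\sim Q}\,\ell(u(w,z),y).
\]
A network of fixed width and depth with input $x$ has this form. The $j$th first-layer neuron corresponds to $x^j=e_j\otimes x$, and each later weight corresponds to a constant unit vector $x^j$.

Gradient descent on $Q$ starts from a known $w_0$ and iterates
\[
w_{t+1}(Q)=w_t(Q)-\eta\nabla R_Q(w_t(Q)).
\]
Let $P_N$ be the empirical law of $N$ independent examples from $P$, and let $P_\infty=P$. The \emph{learning curve} is
\[
\cL_P(N,T)=\E\,R_P\big(w_T(P_N)\big),\qquad N\in\mathbb N\cup\{\infty\}.
\]
All $T$ steps reuse the same $N$ examples, so the curve includes the effect of overfitting.

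\subsection{The forecasting problem}

\begin{definition}[Sample complexity of forecasting]
Let $n^*_\epsilon(d,T)$ be the least $n$ with the following property. For every $p$ and every $N\in\mathbb N\cup\{\infty\}$, some randomized estimator $\hat\cL$ based on $n$ independent examples from $P$ satisfies $\E|\hat\cL-\cL_P(N,T)|\le\epsilon$ for all $P$ obeying Assumption~\ref{a:data}.
\end{definition}

We write $\exp^{(j)}$ for the $j$-fold exponential. We put $\log^{(0)}d=d$ and $\log^{(j+1)}d=\max\{1,\log\log^{(j)}d\}$. The least $j$ with $\log^{(j)}d=1$ is $\log^*d$.

\subsection{Assumptions}

\begin{assumption}[Smooth bounded loss]\label{a:loss}
The loss takes values in $[0,1]$. For some $A\ge1$, each partial derivative $\partial_j\ell(\cdot,y)$ is bounded by $A$ and is $A$-Lipschitz for $\|\cdot\|_1$. Moreover, $0<\eta\le A$ and $\|w_0\|\le A$.
\end{assumption}

\begin{assumption}[Effective dimension $d\ge1$]\label{a:data}
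For each $j$, $\E\,x^jx^{j\top}\preceq I$ and $\E\|x^j\|^4\le d^2$.
\end{assumption}

Assumption~\ref{a:loss} involves no convexity. It covers $\tanh$ networks with bounded labels and a rescaled squared loss, provided the later weights are frozen or smoothly clipped. Assumption~\ref{a:data} requires neither independent coordinates nor any model for the labels. Standard Gaussian features satisfy it with $d=p+1$.

\section{Warm-up: Forecasting a Single Step}

\subsection{A flat curve that later drops}

Take $k=1$, $w_0=0$, $\eta=1$ and the \emph{cosine neuron}
\begin{equation}\label{e:cos}
\ell(u,y)=\tfrac12\big(1-\cos(u-y)\big).
\end{equation}
Let $x=\sqrt d\,e_i$ for a uniform $i\in[d]$, and let $y=b_i\pi/2$ for fixed signs $b_i$. One population step lowers the loss to $\frac12(1-\sin\frac12)<0.27$, and later steps lower it further. Unseen coordinates never move, so $\cL_P(N,T)\ge\frac12(1-N/d)$. Training therefore needs $\Omega(d)$ examples to make visible progress.

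Now consider any $P$, and let $\hat w_1$ be one step computed from $m\ll d$ examples. It has mean $w_1(P)$, but its noise can be of order $\sqrt{d/m}$. Averaging $K\gg d/m$ independent copies would remove the noise, at a cost of more than $d$ examples. We need the effect of independent copies without their cost.

\subsection{Extrapolating in the overlap}

Let a dataset consist of $m$ independent \emph{rows} with an arbitrary law $\mu$. Draw two reference datasets. A \emph{$\tau$-hybrid} is formed row by row. Its $i$th row is fresh with probability $\tau$, and is otherwise the $i$th row of a uniformly chosen reference. All these choices are independent across rows and across hybrids. Each hybrid has law $\mu^m$.

Hybrids with small $\tau$ are cheap, and hybrids with $\tau=1$ are independent. For two $\tau$-hybrids $S,S'$ and a statistic $f$ with Hoeffding components $f_{=j}$,
\[
\E f(S)f(S')=\sum_{j\ge0}\Big(\frac{(1-\tau)^2}{2}\Big)^j\|f_{=j}\|_2^2 .
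\]
This polynomial is bounded on a complex neighborhood of $[0,1]$, uniformly in $m$. Its value at $\tau=1$ can thus be recovered from values near $0$. The same holds for any number of copies.

\begin{theorem}[Overlap extrapolation]\label{t:overlap}
For every sufficiently large integer $K$, there are $\tau_1,\dots,\tau_J\in(0,1)$ and $c_1,\dots,c_J\in\R$ with
\[
K\sum_a\tau_a\le1,\qquad J+\sum_a|c_a|\le\exp^{(4)}(K),
\]
such that the following holds for all $\mu$ and $m$. Let $S^{a,1},\dots,S^{a,K}$ be $\tau_a$-hybrids. Let $f_1,\dots,f_K$ be $[0,1]$-valued statistics of a dataset, and let $\Phi:[0,1]^K\to[-1,1]$ be affine in each argument. Then
\[
\Big|\sum_a c_a\,\E\,\Phi\big(f_1(S^{a,1}),\dots,f_K(S^{a,K})\big)-\Phi(\E f_1,\dots,\E f_K)\Big|\le2^{-K}.
\]
\end{theorem}

\textbf{The data cost does not depend on $K$.}
The references and all $JK$ hybrids together use at most $3m$ rows in expectation. The price is paid in the weights $c_a$, and hence in variance.

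\section{Main Results}

\subsection{The sample complexity of forecasting}

\begin{theorem}[Upper bound]\label{t:upper}
Under Assumption~\ref{a:loss}, for every $\epsilon>0$ there is an integer $C=C(k,A,\epsilon)$ such that, for all $d\ge1$ and $T\ge1$,
\[
n^*_\epsilon(d,T)\le e^{CT}\,\frac{d}{\log^{(CT)}d}.
\]
\end{theorem}

\begin{theorem}[Lower bound]\label{t:lower}
Consider the cosine neuron \eqref{e:cos} with $w_0=0$ and $\eta=1$. There are absolute constants $c,\epsilon_0,T_0>0$ such that, for all $\epsilon\le\epsilon_0$, $d\ge1$ and $T\ge T_0$,
\[
n^*_\epsilon(d,T)\ge e^{cT}\,\frac{d}{\log^{(\lfloor cT\rfloor)}d}.
\]
This holds already for $N=\infty$, and even if the law of $x$ is known.
\end{theorem}

The risk in Theorem~\ref{t:lower} is $\frac12$-smooth, so gradient descent decreases it monotonically. The hardness does not come from an unstable step size.

\begin{corollary}[The forecast horizon]
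Let $d\to\infty$. If $T\le(\log^*d)/(2C)$, then $n^*_\epsilon(d,T)=o(d)$. For the cosine neuron with $\epsilon\le\epsilon_0$, if $T\ge(\log^*d)/c$, then $n^*_\epsilon(d,T)=d\,e^{\Theta(T)}$.
\end{corollary}

Indeed, in the first case $\log^{(CT)}d$ is a tower of height at least $\frac12\log^*d-1$, which dominates $e^{CT}$. In the second case the denominator in Theorem~\ref{t:lower} equals one. Direct training also uses $d\,e^{O(T)}$ examples (Proposition~\ref{p:direct}). Past the horizon, no method improves on it except in the constant of the exponent.

\subsection{The iterated forecaster}

\textbf{A virtual training set.}
We can sample from $P_N$ without possessing $N$ examples. Draw an index uniformly from $[N]$, and attach a real example to it the first time it appears. Training on $N$ examples is population gradient descent on $P_N$, so finite and infinite $N$ are handled together.

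\textbf{Tracking the mean.}
We maintain a very noisy vector $\hat w_t$ whose \emph{mean} is close to $w_t(P_N)$. To advance one step, we recompute $\hat w_t$ on many hybrids of its own data. Theorem~\ref{t:overlap} converts these copies into nearly unbiased estimates of the loss derivatives at $\E\hat w_t$, which we apply to a fresh batch. Each step triples the data and raises the noise by a bounded number of exponentials. A final round estimates the test loss. This is an average over a batch, and it concentrates although $\hat w_T$ does not.

\subsection{Hidden progress}

The lower bound splits a secret bit into shares so that any small set of shares reveals nothing. Each share is split again, for $L$ levels. If a sample reveals each share of a bit with probability $q$, it reveals information about that bit with probability $\exp(-q^{-\Omega(1)})$. Secrecy thus gains one exponential per level. Gradient descent, however, decodes each level in a constant number of steps. It then leaves a plateau exactly when the secret is $+1$.

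\section{Conclusions and Discussion}

For a bounded number of gradient steps, the learning curve of a nonconvex model can be forecast from a vanishing fraction of the data that training needs. In the worst case, the saving shrinks by one logarithm every constant number of steps, and it disappears after $\Theta(\log^*d)$ steps.

The result describes what is statistically possible. Its constants are far too large for practical use, and the constants $c$ and $C$ do not match. We also keep the width fixed. It remains open to treat wide networks, and to find the weakest conditions on the data that give a longer horizon.

\appendix

\section{Proof of Theorem~\ref{t:overlap}}

Auxiliary notation is local to each appendix. For $\tau\in\mathbb C$, define $\cT_\tau:L^K(\mu)\to L^K(\mu^2)$ on complex functions by
\[
\cT_\tau f(\omega,\omega')=\tau\,\E f+(1-\tau)\frac{f(\omega)+f(\omega')}2 .
\]

\paragraph{Step 1: $\cT_\tau$ is a contraction for $\tau$ within $r=2^{-5K}$ of $[0,1]$.}
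Write $f=c+\xi$ with $c=\E f$. Let $f'=c+\xi'$ be an independent copy, and put
\[
\bar\xi=\frac{\xi+\xi'}2,\qquad g(\zeta)=\E|c+\zeta\bar\xi|^K,\qquad W=\E\big[|c|^{K-2}|\xi|^2+|\xi|^K\big].
\]
Then $\|\cT_\tau f\|_K^K=g(1-\tau)$. With $a=(f+f')/2$ and $b=(f-f')/2$, convexity and the parallelogram law give
\[
\frac{|f|^K+|f'|^K}2\ge(|a|^2+|b|^2)^{K/2}\ge|a|^K+(|f|^2/2)^{K/2-1}|b|^2 .
\]
We have $\E[|b|^2\mid f]=(|\xi|^2+\E|\xi|^2)/4$ and $\E|f|^{K-2}\ge|c|^{K-2}$. Using also $|\xi|\le|f|+|c|$, we obtain
\begin{equation}\label{e:gap}
\E|f|^K-g(1)\ge2^{-K/2-1}\,\E\big[(|f|^{K-2}+|c|^{K-2})|\xi|^2\big]\ge2^{-3K/2}W .
\end{equation}
The Hessian of $z\mapsto|z|^K$ on $\R^2$ has norm at most $K^2|z|^{K-2}$. Since $\E\bar\xi=0$, we may subtract the gradient at $c$ when differentiating $g$. For $|\zeta|\le2$ this yields
\[
\|\nabla g(\zeta)\|\le2K^2\,\E\big[(|c|+2|\bar\xi|)^{K-2}|\bar\xi|^2\big]\le2K^23^{K-2}W\le2^{7K/2}W .
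\]
On $[0,1]$ we have $g\le g(1)$, because $g$ is convex and $g(0)\le g(1)$. Within distance $r$ of $[0,1]$, we therefore have $g\le g(1)+2^{-3K/2}W\le\E|f|^K$ by \eqref{e:gap}.

\paragraph{Step 2: Products.}
Applying Step 1 to one coordinate at a time, with Fubini's theorem, shows that $\cT_\tau^{\otimes m}$ is an $L^K$ contraction. By H\"older's inequality, the polynomial
\[
F(\tau)=\E\prod_{b=1}^K\cT_\tau^{\otimes m}f_b
\]
satisfies $|F|\le1$ within distance $r$ of $[0,1]$. Hybrids are independent given the references. Hence $F(\tau_a)=\E\prod_bf_b(S^{a,b})$ and $F(1)=\prod_b\E f_b$.

\paragraph{Step 3: Extrapolation.}
Let $\beta=\frac12e^{-4/r}$ and $\varphi(z)=-\frac r4\log(1-(1-\beta)z)$. For $|z|\le1$,
\[
-\tfrac r4\log2\le\operatorname{Re}\varphi(z)\le1+\tfrac r4\log2,\qquad|\operatorname{Im}\varphi(z)|\le\pi r/8 .
\]
Thus $|F\circ\varphi|\le1$ on the closed unit disc. Also $\varphi(z_*)=1$ at $z_*=(1-2\beta)/(1-\beta)\le1-\beta$.

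Take $J=\lceil\beta^{-2}\rceil$, $z_a=a/(KJ^2)$ and $\tau_a=\varphi(z_a)\in(0,z_a]$. Then $K\sum_a\tau_a\le1$. Let $c_a$ be the Lagrange weights for evaluating at $z_*$ from the nodes $z_a$. They satisfy $|c_a|\le(KJ^2)^J$, which gives the stated size bound for large $K$. Hermite's remainder formula on the unit circle gives
\[
\Big|F(1)-\sum_ac_aF(\tau_a)\Big|\le\frac1{1-z_*}\prod_a\frac{z_*-z_a}{1-z_a}\le\frac{(1-\beta)^J}{\beta}\le4^{-K}.
\]
Finally, $\Phi(f_1,\dots,f_K)=\sum_{\sigma\in\{0,1\}^K}\Phi(\sigma)\prod_bf_b^{\sigma_b}(1-f_b)^{1-\sigma_b}$. Apply the last bound to each of these $2^K$ products. \qed

\section{Proof of Theorem~\ref{t:upper}}

Inside the two propositions below, $C$ denotes constants that depend only on $k$ and $A$.

\begin{proposition}[Direct training]\label{p:direct}
We have $n^*_\epsilon(d,T)\le e^{C'T}d$ for some $C'=C'(k,A,\epsilon)$.
\end{proposition}

\begin{proposition}[Iterated forecaster]\label{p:main}
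There is $\rho_0=\rho_0(k,A,\epsilon)$ such that $n^*_\epsilon(d,T)\le\lceil d/\rho\rceil$ whenever $\rho\ge\max\{\rho_0,T\}$ and $d\ge\exp^{(18T)}(\rho)$.
\end{proposition}

To deduce the theorem, take its constant $C$ large. If $\log^{(CT)}d=1$, use Proposition~\ref{p:direct}. Otherwise, $\rho=\log^{(18T)}d$ satisfies $d=\exp^{(18T)}(\rho)$ and $\rho\ge\exp^{((C-18)T)}(1)\ge\max\{\rho_0,T\}$. Proposition~\ref{p:main} then gives $n^*_\epsilon\le2d/\log^{(CT)}d$.

\subsection{Proof of Proposition~\ref{p:direct}}

Let $N\ge d$ be finite and $\Theta=(N/d)^{1/4}$. Moving $w$ by $h$ changes $\partial_j\ell$ by at most $2A\sum_{j'}\min\{1,|\ip h{x^{j'}}|\}$. Moreover,
\[
\min\{1,|a|\}\,|b|\le\phi(a,b):=\min\{1,|a|\}\min\{|b|,\Theta\}+(|b|-\Theta)_+ .
\]
The function $\phi$ is $2\Theta$-Lipschitz, and $\E_P\phi(\ip h{x^{j'}},\ip v{x^j})\le\|h\|+1/\Theta$ for $\|v\|\le1$. Lemma~\ref{l:rad} therefore gives a random variable $Z\ge0$ with $\E Z\le C(d/N)^{1/4}$ such that
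\[
\|\nabla R_{P_N}(w+h)-\nabla R_{P_N}(w)\|\le C\|h\|+Z\qquad\text{for all $w$ and all }\|h\|\le1 .
\]
Add to $Z$ the $T$ quantities $\|(\nabla R_{P_N}-\nabla R_P)(w_t(P))\|$, $t<T$. Each has mean at most $C\sqrt{d/N}$. The distance $e_t=\|w_t(P_N)-w_t(P)\|$ then obeys $e_{t+1}\le C(e_t+Z)$ as long as $e_t\le1$. Hence $\min\{1,e_T\}\le(2C)^TZ$.

The risk $R_P$ is $kA$-Lipschitz with values in $[0,1]$. So there is an integer $N_1\le e^{O(T)}d$ such that $|\cL_P(N,T)-\cL_P(\infty,T)|\le\epsilon/4$ for all $N\ge N_1$. For any target $N$, train on $\min\{N,N_1\}$ examples and evaluate the loss on one more. The average of $\lceil\epsilon^{-2}\rceil$ independent repetitions has mean error at most $\epsilon$. \qed

\subsection{Proof of Proposition~\ref{p:main}}

All inequalities below hold once $\rho_0$ is large enough. Put
\[
m=\lceil de^{-2\rho}\rceil,\qquad\Lambda=e^{3\rho},\qquad D=d\log d .
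\]
It suffices to construct one \emph{run} that uses at most $3^{T+1}m$ examples in expectation, has output in $[0,1]$, and has bias at most $3/\rho$. Indeed, $\lceil\rho\rceil$ independent runs then use at most $d/\rho^2$ examples in expectation, since $T\le\rho$. Output their average, or $0$ if they request more than $d/\rho$ examples. The mean error is at most $\rho^{-1/2}+4/\rho\le\epsilon$.

If $N\le m$, a run trains on $N$ examples and evaluates the loss on one more. From now on assume $N>m$, so that $d/N\le e^{2\rho}$.

\paragraph{Step 1: The virtual training set.}
Truncate an example by replacing each $x^j$ with $\|x^j\|^2>D$ by zero. Let $\tilde P$ and $Q$ be the truncations of $P$ and $P_N$. The event $\mathcal O$ that an example is altered has $P(\mathcal O)\le k/\log^2d$. With probability at least $1-Ce^{-\rho}$, the following hold for all $j$ and $w$:
\begin{align}
\|\ip w{x^j}\|_{L^{5/4}(Q)}&\le\Lambda\|w\|,&\E_Q\|x^j\|^2&\le\Lambda d,\label{e:reg1}\\
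\|\E_Qx^jx^{j\top}\|&\le\Lambda\log^2d,&\|\nabla R_Q(w)-\nabla R_{P_N}(w)\|&\le\Lambda/\sqrt{\log d}.\label{e:reg2}
\end{align}
Each follows from Markov's inequality. The first three use Lemma~\ref{l:tail}, Assumption~\ref{a:data} and Lemma~\ref{l:chernoff}, respectively. The left side of the fourth is at most $2A\sum_j\sup_{\|v\|\le1}\E_{P_N}|\ip v{\mathbf 1_{\mathcal O}x^j}|$. By Lemma~\ref{l:rad} and Cauchy--Schwarz, this has mean at most $C\sqrt{P(\mathcal O)}+CP(\mathcal O)^{1/4}\sqrt{d/N}$. For $N=\infty$, all four bounds hold deterministically.

Condition on a virtual training set that satisfies them, and write $w_t=w_t(P_N)$. As explained in Section~4.2, each independent draw from $Q$ costs at most one real example. H\"older's inequality and \eqref{e:reg1} give
\begin{equation}\label{e:holder}
\|\E_Q[a(z)x^j]\|\le\Lambda\|a\|_{L^5(Q)},\qquad\|\nabla R_Q(w)-\nabla R_Q(w')\|\le C\Lambda^2\|w-w'\|^{1/4}.
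\end{equation}
The second bound follows from the first and $\|a\|_5\le\|a\|_\infty^{3/4}\|a\|_{5/4}^{1/4}$.

\paragraph{Step 2: One round.}
Let $M_0=\lceil\exp(e^{2\rho})\rceil$ and $M_{t+1}=\lceil\exp^{(5)}(M_t)\rceil$. Then $M_{T+1}\le\exp^{(6T+9)}(\rho)$, so
\begin{equation}\label{e:room}
d\ge\exp^{(3)}(M_{T+1}).
\end{equation}
We construct a row law $\mu_t$ and a function $\hat w_t$ of $m$ independent rows with three properties.
\begin{enumerate}
\item A row is a tuple of fixed length whose entries, possibly repeated, each have law $Q$. Generating it takes at most $(3^t-1)/2$ draws in expectation.
\item There is a circuit of size $M_t$, in the sense of Lemma~\ref{l:circuit}, such that $\hat w_t=w_0-\eta\sum_sg_s$, with the sum taken over some of its gates.
\item $\E\|\hat w_t\|^2\le M_t^2$.
\end{enumerate}
Start with the empty row and $\hat w_0=w_0$. Given level $t$, write $M=M_t$ and $\bar w_t=\E\hat w_t$, and set $\Theta=M^{16}$ and $K=kM^{34}$.

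Split $[K]$ into $k$ equal groups, and let $j(b)$ be the group of $b$. For $\sigma\in\{0,1\}^K$, let $U_j(\sigma)$ be the mean of $\Theta(2\sigma_b-1)$ over group $j$. For $\psi\in\{\ell,\partial_1\ell,\dots,\partial_k\ell\}$, let $\Phi_{\psi,y}$ be the multilinear extension of $\sigma\mapsto\psi(U(\sigma),y)$. Form the hybrids of Theorem~\ref{t:overlap} for the row law $\mu_t$. For an example $z$, define
\[
f_{b,z}(S)=\frac12+\frac12\sin\frac{\ip{\hat w_t(S)}{x^{j(b)}}}{\Theta},\qquad
\hat\psi(z)=\sum_ac_a\,\Phi_{\psi,y}\big(f_{1,z}(S^{a,1}),\dots,f_{K,z}(S^{a,K})\big).
\]
Draw new examples $z_1,\dots,z_m$ from $Q$, and set
\[
\hat w_{t+1}=\hat w_t(S^{1,1})-\eta\sum_{j=1}^k\frac1m\sum_{i=1}^m\widehat{\partial_j\ell}(z_i)\,x_i^j .
\]
The $i$th new row consists of $z_i$ and the $i$th rows of all hybrids. These new rows are independent and identically distributed. Each costs at most three old rows and one draw in expectation, which proves property 1.

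The new circuit has at most $JKM+k$ gates. The new gate functions and their first two partial derivatives are bounded by $G=C\exp^{(4)}(K)$. Given the hybrids, each new gate has second moment at most $G^2(\Lambda^2+\Lambda d/m)\le2G^2M^2$, by \eqref{e:reg1} and \eqref{e:holder}. Since $K$ is polynomial in $M$, properties 2 and 3 hold with $M_{t+1}$.

\paragraph{Step 3: The mean follows gradient descent.}
Fix $z$, and let $\sigma$ have independent bits with means $\E f_{b,z}$. Theorem~\ref{t:overlap} gives
\[
|\E\hat\psi(z)-\E\psi(U(\sigma),y)|\le A2^{-K}.
\]
Since $|\sin s-s|\le2|s|^{5/4}$,
\[
\E|U_j(\sigma)-\ip{\bar w_t}{x^j}|\le\Theta M^{-17}+2\Theta^{-1/4}\,\E|\ip{\hat w_t}{x^j}|^{5/4}.
\]
By \eqref{e:reg1} and property 3, the average of the right side over $z\sim Q$ is at most $M^{-1}+2M^{-4}(\Lambda M)^{5/4}\le3/M$. The function $\psi$ is bounded and Lipschitz, so
\begin{equation}\label{e:bias}
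\big\|\E\hat\psi(z)-\psi(u(\bar w_t,z),y)\big\|_{L^5(Q)}\le CM_0^{-1/5}.
\end{equation}
The same bound holds in $L^5(\tilde P)$.

Let $e_t=\|\bar w_t-w_t\|$. Combining \eqref{e:reg2}, \eqref{e:holder} and \eqref{e:bias}, and using $\log d\ge M_0$, we get
\[
e_0=0,\qquad e_{t+1}\le e_t+C\Lambda^2e_t^{1/4}+C\Lambda M_0^{-1/5}.
\]
Put $\xi_t=M_0^{-6^{-t}}$. For $t\le T\le\rho$ we have $\log(1/\xi_t)\ge(e^2/6)^\rho$, which is far larger than $\log\Lambda=3\rho$. Thus $e_t\le\xi_t$ implies $e_{t+1}\le C\Lambda^2\xi_t^{1/5}\le\xi_t^{1/6}=\xi_{t+1}$. By induction, $e_T\le\xi_T\le e^{-\rho}$.

\paragraph{Step 4: Reading out the loss.}
Perform one more round at level $T$, with $\psi=\ell$ and with fresh examples $z_i\sim\tilde P$. Let $\hat R=\frac1m\sum_i\hat\ell(z_i)$. By \eqref{e:bias},
\[
|\E\hat R-R_P(w_T)|\le CM_0^{-1/5}+kAe_T+P(\mathcal O)\le1/\rho .
\]
The variable $\hat R$ is a gate average in a circuit of size $M=M_{T+1}$. We apply Lemma~\ref{l:circuit}. Each data matrix there has independent rows drawn from $Q$ or from $\tilde P$. Lemma~\ref{l:chernoff} and \eqref{e:reg2} give $\E e^{\kappa/b}\le d^2$ for $b=2\Lambda\log^2d$. Hence $\E\kappa^q\le(b(2\log d+q))^q$ for $q\ge1$. We need $q=2^{M+2}$, which is at most $4\log\log d$ by \eqref{e:room}. Therefore
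\[
\operatorname{Var}\hat R\le(\log d)^{C\log\log d}/m\le d^{-1/2}\le\rho^{-2}.
\]
The run outputs $\hat R$ clipped to $[0,1]$. Its mean distance from $R_P(w_T)$ is at most $2/\rho$. Averaging over the virtual training set gives bias at most $2/\rho+Ce^{-\rho}\le3/\rho$. \qed

\section{Proof of Theorem~\ref{t:lower}}

We choose absolute constants in the following order: a large integer $B$, a small $\delta$, a large $s_*$, a small $\gamma\le0.01$, a small $c_1$, and a large $T_0$. The letter $C$ denotes constants independent of all of these. For a vector $v$, $|v|$ is its root mean square. Put $r=B^3$, $\alpha=e^{-\gamma T/200}$ and $\lambda_j=\log^{(j)}d$.

In Steps 1--6 we assume $T\le(400/\gamma)\log d$. Since $T\ge T_0$, this forces $d$ to be large.

\paragraph{Step 1: Sharing one bit.}
Let $h$ be the density proportional to $(\sin(u/8)/u)^8$. It has a finite sixth moment, and its characteristic function $\hat h$ vanishes outside $(-1,1)$. For $b=\pm1$, put $\nu_b(u)=h(u)(1+b\cos2u)$. Then
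\[
\hat\nu_b(\xi)=\hat h(\xi)+\tfrac b2\big(\hat h(\xi-2)+\hat h(\xi+2)\big).
\]
So $\nu_{+1}$ and $\nu_{-1}$ are symmetric densities whose characteristic functions agree on $[-1,1]$, and $\E_{\nu_b}\cos2U=b/2$.

Let $s\ge s_*$ be a power of two. Let $H$ be the symmetric orthogonal Hadamard matrix of order $s$, with entries $\pm s^{-1/2}$. Draw independent $U\sim\nu_b^{\otimes s}$ and $Z\sim h^{\otimes s}$, and set $Y=HU+B^{-2}Z$. The \emph{shares} of $b$ are the $sr$ signs
\[
\sigma_{ja}=+1\iff Y_j\ge-B+2Ba/r,\qquad j\in[s],\ a\in[r].
\]

\emph{Secrecy.} The characteristic function of $Y$ is $\prod_j\hat h(\xi_j/B^2)\prod_i\hat\nu_b((H\xi)_i)$. Suppose $\xi$ has at most $\sqrt s/B^2$ nonzero entries. Either the first product vanishes, or $\|\xi\|_\infty\le B^2$ and so $\|H\xi\|_\infty\le1$. In both cases the value does not depend on $b$. Hence the joint law of any set of at most $\sqrt s/B^2$ shares does not depend on $b$.

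\emph{Decoding.} For $v\in\R^{s\times r}$, define
\[
\hat Y_j(v)=\frac Br\sum_av_{ja},\qquad\mathsf m(v)=\frac1s\sum_i\cos\big(2(H\hat Y(v))_i\big).
\]
We have $|H\hat Y(v)|\le B|v|$, so $\mathsf m$ is $2B$-Lipschitz for $|\cdot|$. Next, $|\hat Y_j(\sigma)-Y_j|\le2B^{-2}+(|Y_j|-B)_+$. The $U_i$ are independent and centered, so $\E Y_j^6\le C$. It follows that $\E|H\hat Y(\sigma)-U|^2\le CB^{-4}$. By the Markov and Chebyshev inequalities,
\begin{equation}\label{e:decode}
\Pr\big(b\,\mathsf m(\sigma)<0.4\big)\le CB^{-4}+C/s\le\tfrac12B^{-3}.
\end{equation}

\paragraph{Step 2: The tree.}
Let $L=\min\{\lfloor c_1T\rfloor,\log^*d+2\}$. Build a tree with leaves at level $0$ and root $o$ at level $L$, in which a node at level $l$ has $s_lr$ children. For $1\le l<L$, let $s_l$ be the power of two in $[s_*\lambda_{L-l}^2,2s_*\lambda_{L-l}^2)$. Let $s_L$ be the largest power of two for which there are at most $\delta d/T$ leaves. We have $s_L\ge s_*$, because $T\prod_{l<L}s_lr=d^{o(1)}$.

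Draw a uniform sign $b_o$. Recursively and independently, give the children of each node $g$ the shares $\sigma_g$ of its bit $b_g$.

Call every leaf \emph{good}. Call an internal node good if $b_g\mathsf m(\sigma_g)\ge0.4$ and at most a fraction $2B^{-3}$ of its children are not good. Given its bit, a node fails to be good with probability at most $B^{-3}$. This follows by induction. The subtrees are independent given $\sigma_g$, so the second requirement fails with probability at most $1/s_l$ by Chebyshev's inequality. The first is covered by \eqref{e:decode}.

\paragraph{Step 3: A potential.}
Introduce a variable $v_g$ for each node, a clock $\theta$ and a flag $\zeta$. Collect them in a vector $v$. Give the flag weight $1$, the clock weight $1/T$, and each node at level $l$ weight $\pi_l$, where
\[
\pi_0=1/d,\qquad\pi_l=\delta s_lr\,\pi_{l-1}.
\]
Level $l$ has total weight in $[\delta^{l+1}/(2T),\delta^{l+1}/T]$, and the smallest weight is $1/d$. Let $\|v\|_\pi^2$ be the weighted sum of squares.

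Fix functions $W,G,\iota,\psi,\chi\in C_c^\infty(\R)$ as follows. On $[-1,1]$,
\[
W(u)=-u^2/2+u^4/4,\qquad G(u)=u-u^3/3,\qquad\iota(u)=u .
\]
The function $\psi$ is $0$ on $[-1,-\frac12]$ and $1$ on $[\frac12,1]$. The function $\chi$ takes values in $[0,1]$, is supported in $(0,1)$, and equals $1$ on $[\frac14,\frac34]$.

Place consecutive \emph{windows} $[t_l,t_l+J_l]$, $0\le l\le L+1$, starting at $t_0=0$. Their lengths are $J_0=\gamma T/10$ and $J_l=20\log(2B)$ for $l\ge1$. Let $\chi_l(\theta)=\chi((\theta-t_l)/J_l)$, and let $v_{\mathrm{ch}(g)}$ be the vector of variables of the children of $g$. Define
\begin{align*}
F(v)={}&W(\zeta)-\iota(\theta/T)+\pi_0\chi_0(\theta)\sum_{g\text{ leaf}}\big(W(v_g)-\alpha b_gG(v_g)\big)\\
&-\sum_{l=1}^L\pi_l\chi_l(\theta)\sum_{g\text{ at level }l}\mathsf m(v_{\mathrm{ch}(g)})\,G(v_g)-\pi_L\chi_{L+1}(\theta)\,\psi(v_o)\,G(\zeta).
\end{align*}

\paragraph{Step 4: Realizing the potential with one neuron.}
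Expand each average $\mathsf m$ to write $F(v)=\sum_em_eG_e(A_ev)$. Each mass $m_e$ is one of $1,\pi_0,\alpha\pi_0,\pi_l/s_l,\pi_L$. Each $A_e$ is linear with at most three coordinates, of the form $\zeta$, $\theta/T$, $\theta/J_l$, $v_g$ or $(H\hat Y(v_{\mathrm{ch}(g)}))_i$. Up to sign and translation, $G_e$ belongs to a fixed finite list. Every function in that list is smooth and compactly supported, or is such a function times $\cos 2u$ in one more variable $u$.

We claim that
\begin{equation}\label{e:masses}
\sum_em_e\le3,\qquad\sum_em_e\|A_ev\|^2\le C\|v\|_\pi^2,\qquad\|A_ev\|^2\le3d\,\|v\|_\pi^2 .
\end{equation}
The first bound follows from the level weights. For the second, the terms that contain a window have total mass at most $1/T$, and
\[
\pi_l\,|H\hat Y(v_{\mathrm{ch}(g)})|^2\le\delta B^2\pi_{l-1}\|v_{\mathrm{ch}(g)}\|_2^2,\qquad\text{with }\delta B^2\le1 .
\]
For the third, each coordinate of $A_e$ has a coefficient vector of Euclidean norm at most one, since $B^2/r\le1$.

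Fourier inversion gives finite positive measures $\mu_e$ with
\[
G_e(u)=\int\cos(\ip\omega u-\phi)\,d\mu_e(\omega,\phi),\qquad\int(1+\|\omega\|^4)\,d\mu_e\le C .
\]
Signs and translations affect only the phases $\phi$. Identify $v$ with $w\in\R^p$ by multiplying each variable by the square root of its weight, so that $\|w\|=\|v\|_\pi$.

Define $P$ as follows. Draw $(e,\omega,\phi)$ from the sub-probability measure $2\gamma m_e\,d\mu_e$. Let $x$ be the vector with $\ip wx=\ip\omega{A_ev}$, and let $y=\phi+\pi$. With the remaining probability, output $(x,y)=(0,\pi/2)$. By \eqref{e:masses}, $\E xx^\top\preceq C\gamma I$ and $\E\|x\|^4\le C\gamma d^2$, so Assumption~\ref{a:data} holds. Moreover,
\[
R_P=\tfrac12+\gamma F .
\]
A step of population gradient descent thus subtracts from each variable $\gamma$ times its partial derivative of $F$, divided by its weight. The law of $(e,\omega)$, and hence of $x$, does not depend on the bits. A leaf's bit affects the label only when $e$ is that leaf's term of mass $\alpha\pi_0$. This has probability at most $\alpha/d$.

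\paragraph{Step 5: Gradient descent decodes the root.}
We first record three facts about the scalar recursion $u_{t+1}=u_t+\gamma a_t(1-u_t^2)$ with $|a_t|\le2$.
\begin{enumerate}
\item[(a)] It preserves the interval $(-1,1)$.
\item[(b)] If $u_t,a_t\ge0$, then $\operatorname{artanh}u_t$ increases by at least $\gamma a_t$, by convexity. Once $\operatorname{artanh}u_t\ge\log(2B)$, we have $u_t\ge1-B^{-2}$.
\item[(c)] Suppose $a_t=q_t(u_t+a)$ with $q_t,a\in[0,1]$, $u_0\ge0$ and $u_0+a\ge\beta>0$. Then $u_t\ge1-B^{-2}$ once $\gamma\sum_{t'<t}q_{t'}\ge2\log(4B/\beta)+1$.
\end{enumerate}
For (c), the quantity $u_t+a$ grows by a factor of at least $e^{\gamma q_t/2}$ while $u_t\le\frac12$. After that, (b) applies with $a_t\ge q_t/2$.

\emph{The clock.} At most one window is open at a time, and its terms have total mass at most $2\delta/T$. The clock therefore advances by $\gamma(1\pm C\delta)\in[\gamma/2,2\gamma]$ at each step, and $\theta/T\in[0,0.02]$ throughout. Window $l$ is open for at most $3J_l/\gamma$ steps, and $\gamma\sum_t\chi_l(\theta_t)\ge J_l/5$. Since $L\le c_1T$, all windows have closed by step $T/2$.

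\emph{The nodes.} A node's variable stays at $0$ until its own window opens. During that window it follows the scalar recursion. For a leaf, $a_t=\chi_0(\theta_t)(v_g+\alpha b_g)$. At level $l\ge1$, $a_t=\chi_l(\theta_t)\,\mathsf m(v_{\mathrm{ch}(g)})$. By (a), the variable ends its window in $(-1,1)$.

We claim that a good node ends its window within $B^{-2}$ of its bit. For leaves, this follows from (c) with $\beta=\alpha$, applied to $b_gv_g$. Now let $g$ be good at level $l\ge1$. While its window is open, its children move only through the term of $g$. The vector $s_lr\nabla\mathsf m$ has root mean square at most $2B$, and $\pi_l/\pi_{l-1}=\delta s_lr$. So $v_{\mathrm{ch}(g)}$ moves by at most $2B\delta\gamma$ per step in $|\cdot|$, and by at most $6BJ_l\delta\le B^{-2}$ in total. By induction, throughout the window,
\[
|v_{\mathrm{ch}(g)}-\sigma_g|\le2B^{-2}+2\sqrt{2B^{-3}}\le\frac1{20B}.
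\]
Hence $b_g\mathsf m(v_{\mathrm{ch}(g)})\ge0.3$. Fact (b) proves the claim, because $0.3J_l/5\ge\log(2B)$.

\emph{The flag.} Suppose the root is good. It does not move during the last window, because $\psi'(v_o)=0$. The flag follows the scalar recursion with $a_t=\zeta+\pi_L\chi_{L+1}(\theta_t)\psi(v_o)$. If $b_o=-1$, it stays at zero. If $b_o=+1$, fact (b) gives $\zeta\ge\pi_L\ge\delta^{L+1}/(2T)$ when the last window closes. At least $T/2$ steps remain, and $\gamma T/2\ge2\log(4B/\pi_L)+1$ by the choice of $c_1$ and $T_0$. Fact (c) then gives $\zeta\ge1-B^{-2}$ at step $T$. At that step $F=W(\zeta)-\theta/T$. Whenever the root is good, we conclude that
\begin{equation}\label{e:sep}
\cL_P(\infty,T)\ge\tfrac12-0.02\gamma\ \text{ if }b_o=-1,\qquad\cL_P(\infty,T)\le\tfrac12-0.24\gamma\ \text{ if }b_o=+1 .
\end{equation}

\paragraph{Step 6: A small sample does not reveal the root.}
Draw $n$ examples. Call a leaf \emph{exposed} if its term of mass $\alpha\pi_0$ is drawn. Call a node at level $l\ge1$ exposed if at least $k_l=\lfloor\sqrt{s_l}/B^2\rfloor+1$ of its children are exposed. Exposure is independent of the bits.

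Fix the set of exposed leaves. If $g$ is not exposed, then the law of the bits at the exposed leaves below $g$ does not depend on $b_g$. This follows by induction. The subtrees are independent given the shares, unexposed children contribute laws that do not depend on their shares, and Step 1 applies to the shares of the exposed children. The total variation distance between the two laws of the sample, given $b_o=\pm1$, is therefore at most the probability that the root is exposed.

Any $j$ given leaves are all exposed with probability at most $q_0^j$, where $q_0=n\alpha/d$. Take a union bound over the minimal subtrees that witness exposure. A node at level $l$ is then exposed with probability at most $q_l$, where
\[
q_l=\binom{s_lr}{k_l}q_{l-1}^{k_l}\le(s_lr\,q_{l-1})^{k_l}.
\]
If $q_{l-1}\le1/(es_lr)$, then $q_l\le\exp(-\sqrt{s_l}/B^2)$. For $l<L$, this is at most $1/(es_{l+1}r)$, because
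\[
\log(es_{l+1}r)\le\log(2es_*r)+2\lambda_{L-l}\le\sqrt{s_*}\,\lambda_{L-l}/B^2 .
\]
Since $s_1\le2s_*\lambda_{L-1}^2\le2s_*\lambda_{L-2}$, the induction starts whenever
\begin{equation}\label{e:n}
n\le\frac{e^{\gamma T/200}\,d}{2es_*r\,\lambda_{L-2}}.
\end{equation}
It gives $q_L\le\frac12$. No test then identifies $b_o$ with probability above $\frac34$.

On the other hand, a forecast with mean error at most $\epsilon_0=\gamma/100$ errs by more than $0.1\gamma$ with probability at most $0.1$. By \eqref{e:sep}, it identifies $b_o$ with probability at least $0.9-B^{-3}>\frac34$. Hence $n^*_\epsilon$ exceeds the right side of \eqref{e:n}. As $\lambda_{L-2}=\log^{(\lfloor c_1T\rfloor-2)}d$, the theorem follows with $c=\min\{c_1/2,\gamma/800\}$.

\paragraph{Step 7: Long horizons.}
If $T>(400/\gamma)\log d$, use the flag alone, with $F=W(\zeta)-\frac\alpha2G(\zeta)-\frac\alpha2b_oG(\zeta)$. Realize this potential as in Step 4. Fact (c) gives \eqref{e:sep}, and each example depends on $b_o$ with probability at most $\alpha$. Thus $n^*_\epsilon\ge1/(2\alpha)\ge e^{cT}d$. \qed

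\section{Technical Lemmas}

The first lemma is symmetrization followed by the vector-contraction inequality of \cite{maurer}.

\begin{lemma}[Uniform deviations]\label{l:rad}
If $\phi:\R^2\to\R$ is $\Theta$-Lipschitz, then for an absolute constant $C$,
\[
\E\sup_{\|v\|,\|v'\|\le1}(\E_{P_N}-\E_P)\,\phi(\ip vx,\ip{v'}{x'})\le C\Theta\sqrt{\E(\|x\|^2+\|x'\|^2)/N}.
\]
\end{lemma}

\begin{lemma}[Sample covariance]\label{l:chernoff}
Let $x_1,\dots,x_m$ be i.i.d.\ with $\|x_i\|^2\le D$ and $\|\E x_ix_i^\top\|\le\Gamma$, where $D,\Gamma\ge1$. If $b\ge\Gamma+D/m$, then $\E\exp(\|\frac1m\sum_ix_ix_i^\top\|/b)\le6D$.
\end{lemma}

\begin{proof}
For a sum $S$ of independent matrices between $0$ and $I$, we have $\E\operatorname{tr}e^S\le\operatorname{tr}e^{(e-1)\E S}$ \cite[Lemmas 3.4 and 5.8]{tropp}. Take $S=\sum_ix_ix_i^\top/(mb)$, for which $\E S\preceq I$ and $\operatorname{tr}\E S\le D$. Subtracting $\operatorname{tr}I$ from both sides gives $\E e^{\|S\|}-1\le5\operatorname{tr}\E S\le5D$.
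\end{proof}

The empirical covariance can be logarithmically large, and a logarithm would destroy the recursion of Proposition~\ref{p:main}. The next lemma avoids it by sample compression \cite{lw}.

\begin{lemma}[Empirical moments]\label{l:tail}
If $\E xx^\top\preceq I$ and $\E\|x\|^4\le d^2$, then
\[
\E\sup_{\|w\|\le1}\E_{P_N}|\ip wx|^{5/4}\le C\max\{1,d/N\}.
\]
\end{lemma}

\begin{proof}
Let $\bar d=\max\{d,N\}$. Fix $t\ge1$, and put $D=\bar d\,t^{2/3}$ and $J=\lfloor3D/t^2\rfloor$. In expectation, at most $\bar d\,t^{-4/3}$ sample points have $\|x_i\|^2>D$. For $\|w\|\le1$, let $I$ index the remaining points with $\ip w{x_i}\ge t$, and suppose $I\ne\emptyset$.

Start from $v=0$. While some $i\in I$ has $\ip v{x_i}<D$, add $x_i$ to $v$. After $j$ additions, $tj\le\|v\|\le\sqrt{3Dj}$. So the process stops after at most $J$ additions, and in particular $J\ge1$. At that point $0<\|v\|\le3D/t$, and $\ip{v/\|v\|}{x_i}\ge t/3$ for every $i\in I$.

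There are $\binom{N+J}J\le(2et^{4/3})^J$ multisets of at most $J$ indices. Fix one, with sum $v$. Let $Z$ count the indices outside it that satisfy $\ip{v/\|v\|}{x_i}\ge t/3$, with $Z=0$ if $v=0$. Independence and Chebyshev's inequality give $\E e^Z\le\exp(16N/t^2)$. Hence $\E\max Z\le J\log(2et^{4/3})+16N/t^2$. Since $|I|\le J+\max Z$,
\[
\E\sup_{\|w\|\le1}\#\{i:|\ip w{x_i}|\ge t\}\le C\bar d\,t^{-4/3}\log(2t).
\]
Multiply by $(2t)^{5/4}/N$ and sum over $t=1,2,4,\dots$. Points with $|\ip w{x_i}|<1$ contribute at most one.
\end{proof}

\begin{lemma}[Concentration of circuits]\label{l:circuit}
Consider $m$ independent rows, each a tuple of examples. A \emph{circuit of size $M$} has at most $M$ ordered gates. Gate $s$ has an index $j_s\in[k]$, reads the example $z_{is}$ at a fixed position of each row $i$, and computes
\[
a_{is}=\Psi_s\Big(z_{is};\big(\ip{g_{s'}}{x_{is}^j}\big)_{s'<s,\,j\le k}\Big),\qquad g_s=\frac1m\sum_ia_{is}x_{is}^{j_s}.
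\]
Here $\Psi_s(z;\cdot)$ and its first and second partial derivatives are continuous and bounded by $M$. Let $X_s^j$ be the matrix with rows $x_{is}^j$, and let $\kappa=\max\{1,\max_{s,j}\|X_s^j\|^2/m\}$. Then every gate satisfies
\[
\operatorname{Var}\Big(\frac1m\sum_ia_{is}\Big)\le\frac1m\,\E\big(3k^2M^3\kappa^2\big)^{2^{M+1}}.
\]
\end{lemma}

\begin{proof}
Rerun the circuit with the $i$th entry of every vector $a_s$ forced to zero, and call the results $a_s^{(i)}$ and $g_s^{(i)}$. They do not depend on row $i$. Let $A_s$ be the $m\times m$ matrix whose $i$th column is $a_s-a_s^{(i)}$. Put $\beta_s=\max\{1,\|A_1\|,\dots,\|A_s\|\}$, in operator norm.

The change $\ip{g_{s'}-g_{s'}^{(i)}}{x_{ls}^j}$ is entry $(l,i)$ of the matrix
\[
\Delta^{s',j}=X_s^j(X_{s'}^{j_{s'}})^\top A_{s'}/m,\qquad\text{and}\qquad\|\Delta^{s',j}\|\le\kappa\beta_{s-1}.
\]
Expand $\Psi_s$ around the arguments of the original run. This writes $A_s$ as a sum of three parts.
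\begin{enumerate}
\item The linear part is a sum of at most $kM$ matrices $\Delta^{s',j}$, each multiplied on the left by a diagonal matrix of norm at most $M$.
\item The remainder is bounded entrywise by $\frac12kM^2\sum_{s',j}(\Delta^{s',j}_{li})^2$. The entrywise square of a matrix $\Delta$ has all row and column sums at most $\|\Delta\|^2$. By Schur's test, the remainder has norm at most $\frac12k^2M^3\kappa^2\beta_{s-1}^2$.
\item Forcing the $i$th entry to zero adds a diagonal matrix of norm at most $M$.
\end{enumerate}
Hence $\beta_s\le3k^2M^3\kappa^2\beta_{s-1}^2$, and so $\beta_s\le(3k^2M^3\kappa^2)^{2^M}$. The Efron--Stein inequality bounds the variance by $\E\|A_s^\top\mathbf 1\|^2/m^2\le\E\beta_s^2/m$.
\end{proof}

\end{document}
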